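# MAXIMAL DEVIATIONS OF KERNEL REGRESSION ESTIMATORS UNDER LONG-RANGE DEPENDENT ERRORS SUBORDINATED TO A NORMAL SEQUENCE

Claude

*Autonomous unpublished manuscript*

We study fixed-design regression with errors $G(Z_i)$, where $\{Z_i\}$ is a stationary normal sequence with correlations $k^{-\alpha}L(k)$ and $G$ has Hermite rank $m<1/\alpha$. Under a joint condition on the bandwidth $b_n$ and the moments of the errors, the maximal deviation of the Gasser–Müller and Priestley–Chao estimators from their means, taken over the whole interval, has a Gumbel limit. The kernel is a compactly supported Lipschitz density, subject for $m\ge3$ to a shape condition that even log-concave kernels satisfy. The deviation exceeds the pointwise standard error by a factor of order $\log^{m/2}(1/b_n)$, and all norming constants are identified. The exponent in the moment condition cannot be improved: beyond it, Fréchet limits occur.

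**1. Introduction.** Suppose that a function $g$ on $[0,1]$ is to be recovered from the observations

$$Y_i=g(i/n)+G(Z_i),\qquad i=1,\dots,n. \tag{1.1}$$

Here $\{Z_i\}_{i\in\mathbb Z}$ is a stationary Gaussian sequence of standard normal variables with correlations $r(k)=k^{-\alpha}L(k)$, $k\ge1$, where $0<\alpha<1$ and $L$ is slowly varying and eventually positive. We assume that $EG(Z_1)=0$ and $EG^2(Z_1)<\infty$, and write $G=\sum_{k\ge m}c_kH_k$, $c_m\ne0$, in terms of the monic Hermite polynomials. Throughout, the Hermite rank $m$ satisfies

$$m\alpha<1, \tag{1.2}$$

so the errors are long-range dependent. For a kernel $K$ and bandwidths with $b_n\to0$ and $nb_n\to\infty$, the estimators of Gasser and Müller (1979) and Priestley and Chao (1972) are

$$g_n(x)=\sum_{i=1}^n\frac{Y_i}{b_n}\int_{(i-1)/n}^{i/n}K\Big(\frac{x-t}{b_n}\Big)dt,\qquad \hat g_n(x)=\frac1{nb_n}\sum_{i=1}^nK\Big(\frac{x-i/n}{b_n}\Big)Y_i .$$

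We write $g_n^\diamond$ for either one.

For independent errors, Stadtmüller (1986) obtained a Gumbel limit for the supremum deviation, parallel to the theorem of Bickel and Rosenblatt (1973) for densities. Wu and Zhao (2007) treated short-range dependent errors. For long-range dependent normal errors, that is, for $G(x)=x$, Csörgő and Mielniczuk (1995a) considered the grid $\Pi_n=\{jb_n:1\le j\le\lfloor1/b_n\rfloor-1\}$. With the centering of their Proposition 2, their result takes the form

$$P\Big\{\max_{\Pi_n}|g_n^\diamond-g|\le\sigma_n\Big[2\log\frac1{b_n}-\log\Big(4\pi\log\frac1{b_n}\Big)+2x\Big]^{1/2}\Big\}\to\exp(-2e^{-x}), \tag{1.3}$$

where $\sigma_n$ is the asymptotic standard deviation and $L$, $K$, $g$ and $b_n$ satisfy further conditions. They asked whether the grid can be replaced by the interval. Csörgő and Mielniczuk (1996) settled the corresponding question for smoothed fractional Brownian motion.

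For nonnormal long-range dependent errors, finite-dimensional limits were found by Csörgő and Mielniczuk (1995b) in the model (1.1) and by Robinson (1997) for linear processes. The maximal deviation theory of Liu and Wu (2010) allows long memory, but concerns densities and random designs. We know of no limit law for the maximal deviation in (1.1) when $m\ge2$, even on a grid. In that case the estimator is not asymptotically normal at a point, so Gaussian approximation is unavailable. The nearest probabilistic results are the law of the iterated logarithm of Mori and Oodaira (1986) for multiple Wiener integrals, the work of Albin (1998) on extremes of self-similar processes, and the tail asymptotics for homogeneous functions of finitely many Gaussian variables or processes in Hashorva, Korshunov and Piterbarg (2015) and Bai (2018).

We prove, under the kernel conditions (2.1)–(2.2) and either of the moment and bandwidth conditions (3.1)–(3.2), that

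$$P\Big\{\sup_{[0,1]}|g_n^\diamond-Eg_n^\diamond|\le|c_m|s_n\Big[2\log\frac{\theta}{b_n}+2x\Big]^{m/2}\Big\}\to\exp(-2e^{-x}). \tag{1.4}$$

The constants $s_n$ and $\theta$ come from a variational problem, and $L$ is unrestricted. The case $G(x)=x$ answers the question just mentioned. Section 2 solves the variational problem and proves the extreme-value theorem for the leading Hermite term. Section 3 contains the theorems for the estimators, and Section 4 comments on them.

**2. Auxiliary results.** The following conditions are assumed from now on:

$$K\text{ is a Lipschitz probability density on }\mathbb R\text{ that vanishes outside }[-1,1]; \tag{2.1}$$

$$\begin{gathered}\text{if }m\ge3,\text{ then }K\text{ is even, }\{K>0\}=(-u_*,u_*),\text{ and }k(u)=-uK'(u)/K(u)\\ \text{has a nonnegative nondecreasing version on }(0,u_*).\end{gathered} \tag{2.2}$$

Given (2.1), condition (2.2) holds for all even log-concave kernels, including the triangular, Epanechnikov and biweight kernels. Replacing $K(u)$ by $K(-u)$ changes none of the constants below, so in the proofs we use the weights $K_t(u)=K(u-t)$. The letters $C,c$ denote positive constants independent of $n$.

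Put $R\varphi(u)=\int|u-s|^{-\alpha}\varphi(s)\,ds$. Let $\mathscr H$ be the completion of the set of these potentials, for bounded compactly supported $\varphi$, under $\langle R\varphi,R\psi\rangle=\int\varphi R\psi$. Let $m'$ be the exponent conjugate to $m$. By (1.2), the kernel of $R$ lies in $L^m$ of every bounded square. Hence, on each bounded interval, $R$ is compact from $L^{m'}$ to $L^m$, and restriction is compact from $\mathscr H$ to $L^m$. Moreover $\langle R\varphi,a\rangle=\int\varphi a$ for all $a\in\mathscr H$. Thus

$$\lambda=\max\Big\{\int K|a|^m:\ a\in\mathscr H,\ \|a\|\le1\Big\} \tag{2.3}$$

is attained. For a positive maximizer $h$ set $\rho=Kh^{m-1}/\lambda$. For $m\ge2$ set also

$$w=Kh^{m-2}/\lambda,\qquad Aa=R(wa),\qquad B=(m-1)(A-h\otimes h),$$

and for $m=1$ set $B=0$. The operator $A$ is nonnegative on $\mathscr H$. It is Hilbert–Schmidt, because its nonzero eigenvalues are those of the square integrable kernel $\sqrt{w(u)w(s)}\,|u-s|^{-\alpha}$.

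The proof of the first lemma adapts the method of Frank and Lenzmann (2013), who count nodal domains of the extension of Caffarelli and Silvestre (2007). Playing sign changes against dilation identities is a standard idea in that literature; for related problems see Fall and Weth (2023) and Dieb, Ianni and Saldaña (2023).

LEMMA 1. *The maximum in* (2.3) *is attained at exactly two points $\pm h$, where $h>0$. The function $\rho$ is Lipschitz, $h=R\rho$, and $B$ is nonnegative with $\|B\|<1$.*

PROOF. If $m=1$, then $\lambda=\|RK\|$ and $h=RK/\lambda$ by the Schwarz inequality. Let $m\ge2$ and let $h$ be any maximizer. The Lagrange condition is $h=R\rho$ with $\rho=K|h|^{m-2}h/\lambda\in L^{m'}$, so $h$ is bounded and continuous. For $\varphi$ vanishing off $\{K>0\}$, Hölder's inequality gives

$$\|R\varphi\|=\sup_{\|a\|\le1}\int\varphi a\le\lambda^{1/m}\Big(\int_{K>0}|\varphi|^{m'}K^{1-m'}\Big)^{1/m'}, \tag{2.4}$$

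with equality for $\varphi=\rho$. If $\rho$ took both signs, $|\rho|$ would violate (2.4). We may therefore assume that $\rho\ge0$, and then $h>0$.

Let $\omega$ be the modulus of continuity of $\rho$. On $[-4,4]$, split $|u|^{-\alpha}$ into a Lipschitz function and a remainder of $L^1$ norm at most $\varepsilon$. This gives $\omega(\delta)\le C\varepsilon\omega(\delta)+C_\varepsilon\delta$, so $\rho$ is Lipschitz. Next, $Ah=h$, and the second-order condition at the maximum is

$$(m-1)\int wa^2\le\|a\|^2\qquad\text{for }a\perp h. \tag{2.5}$$

Hence $0\le B\le1$. Since $B$ is compact, it remains to exclude a second positive maximizer and a nonzero solution of $Bv=v$.

If $m=2$, the maximizers are the unit vectors of the top eigenspace of $A$. Each has a constant sign, so no two are orthogonal. The top eigenvalue is therefore simple, which finishes this case.

Let $m\ge3$. By (2.2), replacing $\rho$ by its symmetric decreasing rearrangement $\rho^*$ does not increase the right side of (2.4). By the strict Riesz inequality [Lieb and Loss (2001), Theorem 3.9], it increases the left side unless $\rho$ is a translate of $\rho^*$. As $\{\rho>0\}=(-u_*,u_*)$, we get $\rho=\rho^*$. In particular, $h$ is even.

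For odd $\varphi$ and $u>0$,

$$R\varphi(u)=\int_0^\infty\{|u-s|^{-\alpha}-(u+s)^{-\alpha}\}\varphi(s)\,ds,$$

and this kernel is positive. Thus $h'=R\rho'$ and $f=R(K'h^{m-1})/\lambda$ are negative on $(0,\infty)$. They satisfy $h'=f+(m-1)R(wh')$.

Suppose that $Bv=v$ with $v$ odd, and let $\bar v$ be the odd function equal to $|v|$ on $(0,\infty)$. Then $\bar v\le(m-1)R(w\bar v)$ on $(0,\infty)$. Multiplying by $-wh'$ and integrating gives $\int w\bar vf\ge0$. This forces $wv=0$, and hence $v=0$.

Since $B$ commutes with reflection, two cases are left. In each there is an even function $v\ne0$ such that

$$v=R(\tilde wv),\qquad \int K\chi v=\int uK'(u)\chi(u)v(u)\,du=0, \tag{2.6}$$

where $\chi>0$ is even and $\tilde w$ is $K$ times a positive continuous function.

In the first case $Bv=v$, and we take $\tilde w=(m-1)w$ and $\chi=h^{m-1}$. The first integral vanishes because $v\perp h$. For the second, differentiate $h(cu)=c^{1-\alpha}R[\rho(c\,\cdot)](u)$ at $c=1$ to get

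$$uh'=\lambda^{-1}R(uK'h^{m-1})+(m-1)A(uh')+(1-\alpha)h,$$

and take the inner product with $v$.

In the second case $v=h_1-h_2$ for two positive maximizers, and we take

$$\tilde w=\lambda^{-1}K\sum_{i=0}^{m-2}h_1^ih_2^{m-2-i},\qquad \chi=\sum_{i=0}^{m-1}h_1^ih_2^{m-1-i}.$$

The dilations $c^{\alpha/2}h_j(cu)$ have norm 1. Maximality at $c=1$ gives $\int uK'h_j^m=(m\alpha/2-1)\lambda$ for $j=1,2$. Together with $\int Kh_j^m=\lambda$, this yields (2.6).

We claim that $v$ changes sign at most once on $(0,\infty)$. On the half-plane $y\ge0$ define

$$\tilde R\varphi(u,y)=\int\frac{\varphi(s)\,ds}{\{(u-s)^2+y^2\}^{\alpha/2}},\qquad \mathscr D(F_1,F_2)=\frac1{d_\alpha}\iint y^\alpha\,\nabla F_1\cdot\nabla F_2\,du\,dy,$$

where $\varphi$ is continuous with compact support and $d_\alpha=\alpha\int(1+s^2)^{-1-\alpha/2}ds$. Direct calculation shows that $\operatorname{div}(y^\alpha\nabla\tilde R\varphi)=0$, and that $-d_\alpha^{-1}y^\alpha\partial_y\tilde R\varphi$ is the convolution of $\varphi$ with an approximate identity as $y\downarrow0$. Green's formula therefore gives

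$$\mathscr D(\tilde R\varphi,F)=\int\varphi(u)F(u,0)\,du \tag{2.7}$$

for every continuous $F$ that tends to zero at infinity, is locally Lipschitz for $y>0$ and has $\mathscr D(F,F)<\infty$. The same calculation on truncated domains shows that $\tilde R\varphi$ is such a function.

Let $\phi=F(\cdot,0)$ and suppose that $\int wh\phi=0$. Then $a=R(w\phi)$ is orthogonal to $h$. Since $\|a\|^2=\int w\phi a$, (2.5) gives $(m-1)\|a\|^2\le\int w\phi^2$. With $F_0=F-(m-1)\tilde R(w\phi)$, formula (2.7) now yields

$$0\le\mathscr D(F_0,F_0)\le\mathscr D(F,F)-(m-1)\int w\phi^2. \tag{2.8}$$

Put $\tilde v=\tilde R(\tilde wv)$, and suppose that $\{\tilde v\ne0\}$ has at least three components in the closed half-plane. Then $\tilde v$ has the same sign on two of them, $\Omega_1$ and $\Omega_2$. Where these meet the line $y=0$ we have $\tilde w\le(m-1)w$. In the second case, $w$ is here formed from $h=h_1$ if the common sign is positive and from $h=h_2$ otherwise.

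Choose a nontrivial linear combination $F$ of $\tilde v1_{\Omega_1}$ and $\tilde v1_{\Omega_2}$ whose trace $\phi$ satisfies $\int wh\phi=0$. Applying (2.7) to $\tilde v$ and $\tilde v1_{\Omega_j}$ gives $\mathscr D(F,F)=\int\tilde w\phi^2\le(m-1)\int w\phi^2$. By (2.8), $F_0=0$, so $F$ is real analytic for $y>0$. But $F$ vanishes on the third component, a contradiction.

There are thus at most two components. If $v$ had alternating signs at $0<u_1<u_2<u_3$, it would have alternating signs at $-u_2,u_1,u_2,u_3$. Disjoint paths in the half-plane would then join $-u_2$ to $u_2$ and $u_1$ to $u_3$, which is impossible. This proves the claim.

If $v$ does not change sign on $(0,u_*)$, then (2.6) gives $Kv=0$, so $v=0$. Otherwise it changes sign at some $u_0\in(0,u_*)$. By (2.6),

$$\int_0^{u_*}\{k(u)-k(u_0)\}K\chi v\,du=0,$$

and the integrand has one sign. Since $K(u_*)=0$, the function $k$ is unbounded, so $v=0$ on some interval $(u',u_*)$. Then $\tilde wv$ is supported in $[-u',u']$. Its potential $v$ is analytic on $(u',\infty)$ and hence vanishes there. Expanding at infinity shows that all moments of $\tilde wv$ are zero. Again $v=0$, a contradiction. □

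For every $m$ we have $\langle h',h\rangle=\int\rho'h=-\int\rho h'=-\langle h,h'\rangle$. Thus $h'\perp h$, and $f=R(K'h^{m-1})/\lambda$ equals $(1-B)h'$. With $\mu_j$ denoting the eigenvalues of $B$, define

$$\beta=\frac1\lambda\int K'h^{m-1}h',\qquad \kappa=e^{-(m-1)/2}\prod_j\frac{e^{-\mu_j/2}}{\sqrt{1-\mu_j}},\qquad \theta=\frac{\kappa\sqrt\beta}{2\pi}. \tag{2.9}$$

By Lemma 1, $\beta=\langle f,(1-B)^{-1}f\rangle>0$ and $0<\kappa<\infty$.

We turn to the discrete problem. Put

$$N=nb_n,\qquad T=1/b_n,\qquad r_N=N^{-\alpha}L(N),\qquad \Lambda=N^{-1}\mathbb Z,$$

and assume for the rest of the section that $N/\log n\to\infty$. A function on $\Lambda$ is regarded also as the step function $u\mapsto\varphi([u])$, where $[u]=\lfloor Nu\rfloor/N$. We write $\int_N\varphi=N^{-1}\sum_{u\in\Lambda}\varphi(u)$ and $\partial\varphi(u)=N\{\varphi(u+1/N)-\varphi(u)\}$.

Represent $Z_{Nu}=r_N^{1/2}W(e_u)$, $u\in\Lambda$, where $W$ is isonormal on a Hilbert space $\mathscr H_N$. For each $n$ only finitely many coordinates of $W$ will matter, so $W$ may be treated as a standard normal vector. For $a\in\mathscr H_N$ put $a(u)=\langle a,e_u\rangle$, and let $R_N\varphi=\int_N\varphi(u)e_u$. As a function, $R_N\varphi$ is the lattice convolution of $\varphi$ with $R_N(u)=r(Nu)/r_N$. The uniform convergence theorem for $L$, Potter's bounds and (1.2) give, for every $c>0$,

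$$\begin{gathered}\sup_u\int_{|s-u|\le c}\big|R_N([u]-[s])-|u-s|^{-\alpha}\big|^m\,ds\to0,\\ |R_N(u)|\le C|u|^{-\alpha/2}\quad\text{for }|u|\ge1.\end{gathered} \tag{2.10}$$

Let $h_N$ maximize $\Phi_N(a)=\int_NKa^m$ over the unit ball, and let $\lambda_N$ be the maximum. The Lagrange condition is $h_N=R_N\rho_N$ with $\rho_N=Kh_N^{m-1}/\lambda_N$. Put $X_0(t)=\int_NK_th_N^m$ for $t\in\Lambda$. Finally, let $z=z_n>0$ be any sequence with $z^2\sim2\log T$, so that $z=o(N)$.

LEMMA 2. (a) *We have $\lambda_N\to\lambda$ and, with a suitable choice of sign when $m$ is even, $h_N\to h$ locally uniformly. The functions $\partial h_N$ are uniformly bounded on compact sets, and $|h_N(u)|\le C(1+|u|)^{-\alpha/2}$.*

(b) *For each $\delta>0$ there is an $\eta>0$ such that, for large $n$, the relations $\|a\|\le1+\eta$ and $|\Phi_N(a)|\ge\lambda-\eta$ imply $\min_\pm\|a\pm h_N\|\le\delta$.*

(c) *As $n\to\infty$ and $t\to0$,*
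$$X_0(t)/\lambda_N=1-\{m\beta/2+o(1)\}t^2+O(|t|/N).$$
*Also $|X_0(t)|\le\lambda_N$ for all $t$, and $|X_0(t)|\le\lambda_N\{1-c\min(t^2,1)\}$ for $|t|\ge1/z$ and large $n$.*

PROOF. Let $m\ge2$, and take $L^m$ and $L^{m'}$ over $[-3,3]$. If $\lambda_N^*=\sup_{\|a\|\le1}\int_NK|a|^m$, then $(\lambda_N^*)^{2/m}$ is the norm of $K^{1/m}R_NK^{1/m}$ from $L^{m'}$ to $L^m$. By (2.10), $R_N\to R$ in operator norm, so $\lambda_N^*\to\lambda$. Testing $\Phi_N$ at $R_N\rho$ now shows that $\lambda_N\to\lambda$.

Suppose that $\limsup\|a_N\|\le1$ and $\liminf|\Phi_N(a_N)|\ge\lambda$, and put $\varphi_N=Ka_N^{m-1}/\Phi_N(a_N)$. Then $\langle R_N\varphi_N,a_N\rangle=1$, while $\|R_N\varphi_N\|\le1+o(1)$ by Hölder's inequality. Hence $\|a_N-R_N\varphi_N\|\to0$. Along a subsequence, $\varphi_N$ converges weakly in $L^{m'}$ to some $\varphi$, and compactness of $R$ gives $\|R_N(\varphi_N-\varphi)\|\to0$. It follows that $a_N\to R\varphi$ in $L^m$ and that $R\varphi$ maximizes (2.3). By Lemma 1, $R\varphi=\pm R\rho$, so $\|a_N\mp R_N\rho\|\to0$.

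This applies in particular to $h_N$, and (b) follows. It also gives $\rho_N\to\rho$ in $L^{m'}$, so $h_N\to h$ locally uniformly by (2.10). For $m=1$ these facts are immediate from $\lambda_Nh_N=R_NK$.

The decay of $h_N$ follows from (2.10). Splitting the kernel as in Lemma 1 gives $\|\partial\rho_N\|_\infty\le C\varepsilon\|\partial\rho_N\|_\infty+C_\varepsilon$. Since $\partial h_N=R_N\partial\rho_N$, part (a) is proved.

Lattice translates of $h_N$ are unit vectors, so $|X_0(t)|\le X_0(0)=\lambda_N$. Summation by parts shows that the second difference quotient of $X_0$ at $t$ is $-\int_N\partial K_t\,\partial(h_N^m)$. It is bounded near $t=0$. It tends to $-\int K'(h^m)'=-m\lambda\beta$ as $n\to\infty$ and $t\to0$, because the first factor converges in $L^1$ and the second converges weak-star in $L^\infty$. As $0$ is a maximum point, the first difference quotients there are $O(1/N)$.

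This proves the expansion, and the last bound in (c) for small $|t|$. On compact sets away from $0$, $X_0(t)$ converges uniformly to $\int Kh^m(\cdot+t)$, which lies in $(0,\lambda)$ by Lemma 1. For large $|t|$ use the decay of $h_N$. □

For $0\le k\le m$ and $t\in\Lambda$ define

$$J_k(\varphi)=r_N^{-k/2}\int_N\varphi(u)H_k(Z_{Nu}),\qquad X(t)=J_m(K_t).$$

The process $X$ is stationary. By (2.10), $\|J_k(\varphi)\|_2\le C\|\varphi\|_\infty$ if $\varphi$ is supported in an interval of length 4.

Let $P_\vartheta$ be the Ornstein–Uhlenbeck operator, which multiplies the $k$th chaos by $\vartheta^k$. Nelson's (1973) theorem states that $\|P_\vartheta F\|_q\le\|F\|_s$ if $1<s\le q$ and $\vartheta^2\le(s-1)/(q-1)$. Suppose that variables $F_t$ in the $k$th chaos are indexed by a finite subset of an interval of length $\delta$, and that $\|F_t-F_s\|_2\le c|t-s|$. Nelson's theorem and dyadic chaining give, for $q\ge2$,

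$$\|F_t\|_q\le q^{k/2}\|F_t\|_2,\qquad \Big\|\max_{s,t}|F_t-F_s|\Big\|_q\le Cc\,\delta\,q^{k/2}. \tag{2.11}$$

Put $\xi=W(h_N)$ and $W^\perp=W-\xi h_N$. The addition formula for Hermite polynomials yields

$$X(t)=\sum_{k=0}^m\binom mkH_{m-k}(\xi)X_k(t),\qquad X_k(t)=E\{J_k(K_th_N^{m-k})\mid W^\perp\}. \tag{2.12}$$

The $X_k(t)$ lie in the $k$th chaos and are independent of $\xi$. They satisfy $\|X_k(t)\|_2\le C$ and $\|X_k(t)-X_k(s)\|_2\le C|t-s|$. The Lagrange condition gives $X_1(0)=0$. With $X_2=0$ when $m=1$, set

$$\Theta=\frac{m-1}2\Big\{\frac{X_2(0)}{\lambda_N}-1\Big\},\qquad \zeta=-W(f_N),\qquad f_N=\frac{R_N(h_N^{m-1}\partial K)}{\lambda_N}.$$

LEMMA 3. *For some $c>0$, $\limsup Ee^{(1+c)\Theta}<\infty$. The pairs $(\Theta,\zeta)$ and $(\Theta,-\zeta)$ converge in distribution to the same limit $(\Theta_\infty,\zeta_\infty)$. We have $Ee^{\Theta_\infty}=\kappa$, and $\zeta_\infty$ is $N(0,\beta)$ under the measure with density $e^{\Theta_\infty}/\kappa$.*

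PROOF. By (2.10) and Lemma 2, $\|f_N\|\to\|f\|$ and $\langle f_N,h_N\rangle\to\langle f,h\rangle=0$. This settles the case $m=1$. For $m\ge2$ let

$$w_N=Kh_N^{m-2}/\lambda_N,\qquad A_N=\int_Nw_N(u)\,e_u\otimes e_u,\qquad B_N=(m-1)(A_N-h_N\otimes h_N).$$

Then $A_Nh_N=h_N$ and $2\Theta=\langle W,B_NW\rangle-\operatorname{tr}B_N-(m-1)$.

The kernels $w_N(u)R_N(u-s)$ converge in $L^2$ on bounded squares. Hence $\operatorname{tr}B_N^j\to\operatorname{tr}B^j$ for $j\ge2$, and $\langle f_N,B_N^jf_N\rangle\to\langle f,B^jf\rangle$ for $j\ge0$. Taking $j$ large and even gives $\limsup\|B_N\|<1$. Together with the boundedness of $\operatorname{tr}B_N^2$, this proves the first assertion.

The same quantities determine the joint cumulants of $(\Theta,\pm\zeta)$. These converge to the cumulants of

$$\Theta_\infty=\frac12\sum_j\mu_j(\eta_j^2-1)-\frac{m-1}2,\qquad \zeta_\infty=\sum_jf_j\eta_j,$$

where the $\eta_j$ are independent standard normal and the $f_j$ are the coordinates of $f$ in an eigenbasis of $B$. This law is determined by its moments. Under the tilted measure the $\eta_j$ are independent centered normal with variances $(1-\mu_j)^{-1}$, and (2.9) completes the proof. □

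Choose $\tau=\tau_n\in\Lambda$ with $\tau z\to1$, and let $I_j=\Lambda\cap[j\tau,(j+1)\tau)$. The next lemma shows that a high value of $X$ on $I_0$ comes from the single coordinate $\xi$. Its first step is Borell's (1978) isoperimetric argument for large deviations of a chaos.

LEMMA 4. *With $\pi_n=e^{-z^2/2}/(z\sqrt{2\pi})$,*

$$\lim_{V\to\infty}\limsup_{n\to\infty}\ \pi_n^{-1}P\Big\{\max_{I_0}|X|>\lambda_Nz^m,\ |\xi^2-z^2|>2V\Big\}=0.$$

PROOF. Since $P\{\xi^2>z^2+2V\}\le2\pi_ne^{-V}$, only the case $\xi^2<z^2-2V$ needs attention. Fix a small $\delta>0$ and take $\eta$ from Lemma 2(b).

An element $F$ of the $k$th chaos satisfies $E\|\nabla^jF\|^2\le k!\,EF^2$. Hence there is a set $\mathscr G$ of probability at least $1/2$ on which $\xi,X(0),X_1(0),\dots,X_m(0)$ and all their derivatives are bounded by $C$. By Gaussian isoperimetry, outside an event of probability at most $e^{-(1+\eta)^2z^2/2}=o(\pi_n)$ we have $W=W_0+a$ with $W_0\in\mathscr G$ and $\|a\|\le(1+\eta)z$. Taylor's formula at $W_0$ then gives

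$$X(0)=\Phi_N(a)+O(z^{m-1}),\qquad \xi=\langle a,h_N\rangle+O(1),\qquad |X_k(0)|\le C\|a^\perp\|^k+O(z^{k-1}),$$

where $1\le k\le m$ and $a^\perp$ is the component of $a$ orthogonal to $h_N$.

By (2.11) with $q=z^2$, the oscillations of $X$ and $X_k$ on $I_0$ are at most $z^{m-1/2}$ and $z^{k-1/2}$, outside another event of probability $o(\pi_n)$. Put $X_k^*=\max_{I_0}|X_k|$. Off these two events, Lemma 2(b) shows that $\max_{I_0}|X|>\lambda_Nz^m$ implies

$$\big||\xi|-z\big|\le2\delta z,\qquad X_k^*\le C(\delta z)^k,\quad1\le k\le m, \tag{2.13}$$

for large $n$, with $C$ independent of $\delta$.

Let $t\in I_0$ satisfy $|X(t)|>\lambda_Nz^m$. From (2.12), (2.13) and Lemma 2(c),

$$z^2<\xi^2(1+\Delta)^{2/m},\qquad \Delta=\frac1{\lambda_N}\sum_{k=1}^m\binom mk\frac{X_k(t)}{\xi^k}+O(z^{-2}),\qquad|\Delta|\le C\delta.$$

We use $(1+\Delta)^{2/m}\le1+2\Delta/m$ for $m\ge2$, and $(1+\Delta)^2\le1+3|\Delta|$ for $m=1$. For $k\ge3$, (2.13) gives $z^{2-k}X_k^*\le C\delta(X_k^*)^{2/k}$. Therefore $(z^2-\xi^2)/2\le\Gamma$, where

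$$\Gamma=\Theta^++C\Big\{1+zX_1^*+\max_{I_0}|X_2-X_2(0)|+\delta\sum_{k=3}^m(X_k^*)^{2/k}\Big\}.$$

By (2.11), the three random terms in braces have $L^q$ norms at most $C\sqrt q$, $Cq/z$ and $C\delta q$. For small $\delta$, Lemma 3 and Hölder's inequality thus give $\limsup Ee^{(1+c)\Gamma}<\infty$ for some $c>0$.

Now $\Gamma$ is independent of $\xi$, and on $\{|\xi|\ge z/2\}$ the variable $(\xi^2-z^2)/2$ has density at most $4\pi_ne^{-v}$ at $v$. The remaining probability is therefore at most $4\pi_nE(e^\Gamma;\Gamma>V)+o(\pi_n)$, which proves the lemma. □

For $|v|\le V$ and $\epsilon=\pm1$ put $y=\epsilon\sqrt{z^2+2v}$ and $W^y=W^\perp+yh_N$. Let $X^y$ be $X$ evaluated at $W^y$. Set $D=z^{6/\alpha}$ and

$$Q^y(t)=\tfrac12\{|X^y(t)|/\lambda_N\}^{2/m}-\tfrac12z^2.$$

LEMMA 5. *Fix $V$. The following hold, with all maxima taken also over $|v|\le V$ and $\epsilon=\pm1$.*

(a) *For each $S$,*
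$$\max_{|t|\le S/z}\big|Q^y(t)-\{v+\Theta+\epsilon\zeta zt-\beta(zt)^2/2\}\big|\to_P0.$$
*With probability tending to* 1, *$X^y(t)$ has sign $\epsilon^m$ throughout this range.*

(b) $\lim_{S\to\infty}\limsup_nP\{\max_{S/z\le|t|\le2D}Q^y(t)>0\}=0$.

(c) $\max_{D\le|t|\le2T}|X^y(t)-X(t)|=O_P(z^{m-3})$.

PROOF. By (2.11) and (2.12), uniformly for $|t|\le1$,

$$\frac{X^y(t)}{y^m}=X_0(t)+\frac{mX_1(t)}y+\binom m2\frac{X_2(t)-X_0(t)}{y^2}+O_P(z^{-3}). \tag{2.14}$$

As $n\to\infty$ and $t\to0$, the step functions $(K_t-K)/t+\partial K$ are bounded and tend to zero in $L^1$. Since also $\langle f_N,h_N\rangle\to0$, we get $\|zX_1(t)/\lambda_N-\zeta zt\|_2\to0$ uniformly for $|t|\le S/z$. By (2.11) these processes are stochastically equicontinuous in $zt$, so their maximum tends to zero in probability. Likewise $X_2(t)-X_2(0)\to_P0$ uniformly in this range. With Lemma 2(c), the right side of (2.14) becomes

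$$\lambda_N\big[1+mz^{-2}\{\Theta+\epsilon\zeta zt-\beta(zt)^2/2+o_P(1)\}\big],$$

which proves (a).

For $S\ge1$ and $S/z\le|t|\le1$, (2.14) and Lemma 2(c) give

$$|X^y(t)|/(\lambda_Nz^m)\le1-ct^2+C|X_1(t)|/z+O_P(z^{-2}),$$

where the last term does not depend on $S$. Applying (2.11) on dyadic ranges of $t$ shows that the maximum of $|X_1(t)|/(zt^2)$ over this set has $L^2$ norm at most $C/S$. This proves (b) for $|t|\le1$.

For $1\le|t|\le2D$, apply (2.11) on unit intervals with $q=\log D$. It gives $\max|X_k(t)|=O_P((\log z)^{k/2})$. Hence $|X^y(t)|\le z^m\{|X_0(t)|+o_P(1)\}$, and Lemma 2(c) completes (b).

Finally,

$$X^y(t)-X(t)=\sum_{k<m}\binom mk(y-\xi)^{m-k}J_k(K_th_N^{m-k}).$$

For $|t|\ge D$ we have $|h_N|\le CD^{-\alpha/2}=Cz^{-3}$ on the support of $K_t$. By (2.11) with $q=z^2$, the maximum of $|J_k(K_th_N^{m-k})|$ over $D\le|t|\le2T$ is $O_P(z^{k-3})$. This gives (c). □

We now combine short blocks, in the manner of Pickands (1969), with the characterization of the Poisson law used by Chen (1975).

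PROPOSITION 1. *Let $\Sigma\subset\{-1,1\}$ be nonempty, and let $\nu$ be the number of $\epsilon\in\{-1,1\}$ with $\epsilon^m\in\Sigma$. Then, for $x\in\mathbb R$,*

$$P\Big\{\max_{\sigma\in\Sigma}\ \max_{t\in\Lambda\cap[1,T-1]}\sigma X(t)\le\lambda_N[2\log(\theta T)+2x]^{m/2}\Big\}\to\exp(-\nu e^{-x}).$$

*If $N$ is an integer, the same holds for the maximum over $t=1,\dots,\lfloor T\rfloor-1$, with $\theta$ replaced by $\kappa/\sqrt{4\pi\log T}$.*

PROOF. Call $t$ an exceedance if $\max_{\sigma\in\Sigma}\sigma X(t)>\lambda_Nz^m$, and let $\mathscr E_j$ be the event that $I_j$ contains one. Write $o_V$ for a term whose absolute value has $\lim_V\limsup_n=0$. Conditioning on $\xi$ and using Lemma 4, we get, uniformly over variables $F$ with $|F|\le1_{\mathscr E_0}$,

$$\pi_n^{-1}EF(W)=\sum_{\epsilon=\pm1}\int_{-V}^VEF(W^y)e^{-v}\,dv+o_V. \tag{2.15}$$

In particular, Lemmas 3 and 5(a) give

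$$\pi_n^{-1}P(\mathscr E_0)\to\nu E\exp\Big\{\Theta_\infty+\max_{0\le s\le1}(s\zeta_\infty-\beta s^2/2)\Big\}<\infty. \tag{2.16}$$

Apply (2.16), with the same blocks, at the two levels $\lambda_Nz^m\pm z^{m-5/2}$. The corresponding values of $\pi_n$ are asymptotically equal, so

$$P\Big\{\Big|\max_{\sigma\in\Sigma}\max_{I_0}\sigma X-\lambda_Nz^m\Big|<z^{m-5/2}\Big\}=o(\pi_n). \tag{2.17}$$

Now take $z^2=2\log(\theta T)+2x$ and $\mathscr J=\{j:I_j\subset[1,T-1]\}$. Then $|\mathscr J|\pi_n\to e^{-x}/(\theta\sqrt{2\pi})$. Let

$$\mathscr E_j^*=\mathscr E_j\setminus\bigcup_{j<i\le j+z}\mathscr E_i,\qquad U=\sum_{j\in\mathscr J}1_{\mathscr E_j^*}.$$

The event $\{U=0\}$ differs from the event in the proposition only if one of $O(z)$ blocks near the endpoints contains an exceedance. This has probability $O(z\pi_n)\to0$. It therefore suffices to show that $U$ is asymptotically Poisson with mean $\nu e^{-x}$.

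With probability tending to 1, the following hold simultaneously for $|v|\le V$ and $\epsilon=\pm1$.

- By (2.16), $W$ produces no exceedance in a block that meets $[-2D,2D]$.
- By Lemma 5(b), $W^y$ produces no exceedance with $1/4\le|t|\le2D$.
- By Lemma 5(c) and (2.17), $W$ and $W^y$ produce exceedances in the same blocks contained in $\{D\le|t|\le2T\}$.

Translate these statements by $j\tau$, and denote the translated objects by $W^{j,y}$, $\Theta_j$ and $\zeta_j$. Passing from $W$ to $W^{j,y}$ leaves the existing clusters of blocks unchanged and can add only one isolated cluster near $j\tau$. So, outside an event whose probability tends to zero uniformly in $j\in\mathscr J$,

$$W^{j,y}\in\mathscr E_j^*\quad\text{implies}\quad U(W^{j,y})=U(W)+1. \tag{2.18}$$

Put $M_a(\zeta)=\max_{s\ge a}(s\zeta-\beta s^2/2)$ and

$$\Psi_V(\Theta,\zeta)=\int_{-V}^V1\{M_1(\zeta)\le-v-\Theta<M_0(\zeta)\}e^{-v}\,dv.$$

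This function is bounded and continuous. Lemma 5(a), (b) and the tightness of $(\Theta,\zeta)$ give

$$\int_{-V}^V1\{W^y\in\mathscr E_0^*\}e^{-v}\,dv=1\{\epsilon^m\in\Sigma\}\Psi_V(\Theta,\epsilon\zeta)+o_P(1).$$

Combining this with (2.15) and (2.18), we obtain for every bounded $F$

$$E\{UF(U)\}=\frac{e^{-x}}{\theta\sqrt{2\pi}}\sum_{\epsilon:\,\epsilon^m\in\Sigma}E\Big\{F(U+1)\frac1{|\mathscr J|}\sum_{j\in\mathscr J}\Psi_V(\Theta_j,\epsilon\zeta_j)\Big\}+o_V. \tag{2.19}$$

We show that the average in (2.19) tends to $E\Psi_V(\Theta_\infty,\zeta_\infty)$ in $L^1$. For $m\ge2$ we have $2\Theta=(m-1)\{J_2(w_N)-\xi^2\}$. Thus the $j$th summand is a fixed bounded continuous function of at most three variables $J_k(\varphi)$, where $k\le\min(2,m)$ and $\varphi$ is uniformly bounded and supported within distance 2 of $j\tau$. By tightness, we may replace this function by a smooth compactly supported one at an arbitrarily small cost in $L^1$.

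The gradients of these variables are $\nabla J_1(\varphi)=R_N\varphi$ and $\nabla J_2(\varphi)=2\int_N\varphi(u)W(e_u)e_u$. For two of them, attached to indices $i$ and $j$, (2.10) and the formula for normal fourth moments bound the $L^1$ norm of the inner product by $C(1+|i-j|\tau)^{-\alpha/2}$. The Gaussian Poincaré inequality $\operatorname{Var}F\le E\|\nabla F\|^2$ then bounds the variance of the smoothed average by $CT^{-\alpha/2}$. With Lemma 3, this proves the assertion.

As $V\to\infty$, $\Psi_V(\Theta,\zeta)$ increases to

$$e^\Theta\{e^{M_0(\zeta)}-e^{M_1(\zeta)}\}=e^\Theta\int_0^1e^{s\zeta-\beta s^2/2}(\beta s-\zeta)^+\,ds.$$

By Lemma 3, the expectation of this at $(\Theta_\infty,\zeta_\infty)$ is $\kappa\sqrt{\beta/(2\pi)}=\theta\sqrt{2\pi}$. Hence (2.19) gives

$$kP\{U=k\}=\nu e^{-x}P\{U=k-1\}+o(1),\qquad k\ge1.$$

Since $EU$ is bounded, $U$ has the required Poisson limit.

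For the integer grid, repeat the argument with the blocks replaced by the points $\{j\}$ and with $\mathscr E_j^*=\mathscr E_j$. Lemma 4 still applies because $0\in I_0$. Now $\Psi_V=\int_{-V}^V1\{v>-\Theta\}e^{-v}dv$ increases to $e^\Theta$, whose limiting mean is $\kappa$. The stated choice of $z$ gives $T\pi_n\kappa\to e^{-x}$. □

The last auxiliary result removes the higher Hermite terms. As in Taqqu (1977), moments are estimated by exploiting small correlations. Put $G_M=G1\{|G|\le M\}$.

PROPOSITION 2. *Suppose that $N\ge n^{\eta_0}$ and $N^\gamma\le M\le n$, where $\eta_0>0$ and $\gamma>1/2$. There is an $\eta>0$ such that, for every $\varepsilon>0$,*

$$\max_{t\in\Lambda\cap[0,T]}\Big|\frac1N\sum_{i=1}^nK_t\Big(\frac iN\Big)\{G_M(Z_i)-c_mH_m(Z_i)\}\Big|=O_P\big(r_N^{m/2}N^{-\eta}+MN^{\varepsilon-1}\big).$$

PROOF. The number of points $t$ is at most a power of $N$. It is therefore enough to prove a bound of the stated form in $L^q$, uniformly in $t$, for each fixed even $q$ and with $\eta$ independent of $q$. Choose an integer $d>m$ with $d\varepsilon\alpha\ge4$. Write $G_M=\sum_{k<d}c_{k,M}H_k+F$, where $F$ has rank at least $d$.

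For $s\in(1,2)$ close to 1 and $k\le m$, Hölder's inequality gives

$$|c_{k,M}-c_k|\le C\|G-G_M\|_s\le CM^{1-2/s}\le CN^{-1/2}.$$

For $m<k<d$, the coefficients $c_{k,M}$ are bounded, and the weighted average of the $H_k(Z_i)$ has variance at most

$$CN^{-1}\sum_{0\le j\le2N}|r(j)|^{m+1}\le N^{-\min\{1,(m+1)\alpha\}+o(1)}.$$

By (1.2) and (2.11), the polynomial part contributes $O(r_N^{m/2}N^{-\eta})$.

To treat $F$, split the indices into residue classes modulo $\lceil N^\varepsilon\rceil$. For large $n$, distinct indices in one class have correlations at most $N^{-\varepsilon\alpha/2}$ in absolute value. Put $\vartheta^2=qN^{-\varepsilon\alpha/2}$, and take $l\le q$ distinct indices $i_1,\dots,i_l$ in one class. The matrix with unit diagonal and off-diagonal entries $r(i_a-i_b)/\vartheta^2$ is diagonally dominant, so it is the covariance matrix of a normal vector $Z'$. Thus $(Z_{i_a})$ has the law of $\vartheta Z'+\sqrt{1-\vartheta^2}Z''$, where $Z''$ is an independent standard normal vector. Conditioning on $Z'$ and using Hölder's inequality,

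$$\Big|E\prod_{a=1}^lF^{j_a}(Z_{i_a})\Big|\le\prod_{a=1}^l\|P_\vartheta(F^{j_a})\|_q.$$

By Nelson's theorem, $\|P_\vartheta F\|_q\le(\vartheta\sqrt q)^d\|F\|_2\le C/N$. For $2\le j\le q$ and $s=1+q\vartheta^2$, the same theorem gives

$$\|P_\vartheta(F^j)\|_q\le\|F^j\|_s\le CM^{j-2/s}\le CM^{j-2},$$

where the last step uses $\vartheta^2\log M\to0$.

Expand the $q$th moment of $\sum K_t(i/N)F(Z_i)$ over one class, grouping equal indices. Each distinct index has $O(N)$ possible values. It contributes a factor $O(1)$ if it occurs once, and a factor $O(NM^{j-2})=O(M^j)$ if it occurs $j\ge2$ times. The sum over one class thus has $L^q$ norm $O(M)$. Adding over the classes and dividing by $N$ finishes the proof. □

**3. Main results.** The scale in the limit theorem is

$$s_n=r_N^{m/2}\lambda_N=\max_\xi\ \frac1{nb_n}\sum_{i\in\mathbb Z}K\Big(\frac i{nb_n}\Big)\{\operatorname{Cov}(Z_i,\xi)\}^m,$$

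where $\xi$ runs over the linear combinations of the $Z_i$ with variance 1. It depends only on $K$, $m$, $nb_n$ and $r$. By Lemma 2, $s_n\sim\lambda\{(nb_n)^{-\alpha}L(nb_n)\}^{m/2}$. With $\theta$ from (2.9), put

$$u_n(x)=|c_m|s_n[2\log(\theta/b_n)+2x]^{m/2}.$$

We use one of the following two conditions:

$$E|G(Z_1)|^p<\infty\ \text{ and }\ n^{1/p}=O((nb_n)^\gamma)\quad\text{for some }p\ge2\text{ and }\gamma<1-m\alpha/2; \tag{3.1}$$

$$G=c_mH_m\ \text{ and }\ (nb_n)^{1-m\alpha/2}L^{m/2}(nb_n)/\log n\to\infty. \tag{3.2}$$

THEOREM 1. *Assume* (1.1), (1.2), (2.1), (2.2) *and either* (3.1) *or* (3.2). *Let $g_n^\diamond$ be $g_n$ or $\hat g_n$, and let $x\in\mathbb R$.*

(i) *We have*

$$P\Big\{\sup_{[0,1]}|g_n^\diamond-Eg_n^\diamond|\le u_n(x)\Big\}\to\exp(-2e^{-x}).$$

*For the one-sided deviations $\pm(g_n^\diamond-Eg_n^\diamond)$, the limit is $\exp(-e^{-x})$ when $m$ is odd. When $m$ is even, it is $\exp(-2e^{-x})$ for the sign of $c_m$ and* 1 *for the opposite sign.*

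(ii) *Suppose also that $g$ has a bounded second derivative, that $\int uK(u)\,du=0$, and that*

$$b_n^4(nb_n)^{m\alpha}L^{-m}(nb_n)\log^{2-m}(1/b_n)\to0. \tag{3.3}$$

*Then the conclusions of* (i) *hold for $g_n^\diamond-g$ with the supremum taken over $[b_n,1-b_n]$.*

(iii) *If $nb_n$ is an integer, then* (i) *and* (ii) *hold for the maximum over $\Pi_n$, with $\theta$ replaced by $\kappa/\sqrt{4\pi\log(1/b_n)}$.*

(iv) *If $L(t)=c_0^*+o(1/\log t)$ as $t\to\infty$, with $c_0^*>0$, and $nb_n\ge n^\eta$ for some $\eta>0$, then $s_n$ may be replaced throughout by $\lambda\{c_0^*(nb_n)^{-\alpha}\}^{m/2}$.*

For $m=1$, condition (3.3) is the bias condition of Csörgő and Mielniczuk (1995a). For $b_n=n^{-\delta}$, condition (3.1) asks for a moment of order $p\ge2$ with $p(1-\delta)(1-m\alpha/2)>1$.

PROOF OF THEOREM 1. Put $z=\sqrt{2\log T}$. For $x'>x$, the difference $u_n(x')-u_n(x)$ has exact order $r_N^{m/2}z^{m-2}$. Uniform errors of smaller order therefore do not affect the limits.

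Let $t\in[0,T]$, and let $t'\in\Lambda\cap[0,T]$ be within $1/N$ of $t$. For either estimator, the weight of $Y_i$ at the point $tb_n$ differs from $N^{-1}K_{t'}(i/N)$ by $O(N^{-2})$, and only $O(N)$ of the weights are nonzero. Hence, uniformly in $t$,

$$(g_n^\diamond-Eg_n^\diamond)(tb_n)=\frac1N\sum_{i=1}^nK_{t'}\Big(\frac iN\Big)G(Z_i)+O\Big(\frac1N\max_{i\le n}|G(Z_i)|\Big). \tag{3.4}$$

Under (3.1) we may take $\gamma>1/2$. With $M=N^\gamma$ we have $nP\{|G(Z_1)|>M\}\to0$. By Proposition 2, we may drop the remainder in (3.4) and replace $G$ by $c_mH_m$, at a cost $O_P(r_N^{m/2}N^{-\eta})$ for some $\eta>0$. This is negligible.

Under (3.2), the remainder is $O_P(N^{-1}\log^{m/2}n)$. It is negligible by (3.2) for those $n$ with $T\ge\sqrt n$, and by (1.2) for those with $N>\sqrt n$.

We are left with $c_mr_N^{m/2}J_m(K_{t'}1_{(0,T]})$. For $t'\in[1,T-1]$ this equals $c_mr_N^{m/2}X(t')$. On the two remaining unit intervals it is uniformly $O_P(r_N^{m/2})=o_P(u_n(x))$, by (2.11). Proposition 1 now gives (i), and also its versions for $[b_n,1-b_n]$ and $\Pi_n$.

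Under the assumptions of (ii), Taylor's formula and a Riemann sum estimate give $Eg_n^\diamond-g=O(b_n^2+N^{-1})$ uniformly on $[b_n,1-b_n]$. The first term is negligible by (3.3), and the second by (3.1) or (3.2). This proves (ii) and (iii).

Under the assumptions of (iv), the supremum in (2.10), with the power $m$ replaced by 1, is $o(1/\log N)$. To see this, split the integral at $|u-s|=N^{-1/2}$. Since $\rho$ and $\rho_N$ are uniformly bounded,

$$\lambda_N\ge\frac{\Phi_N(R_N\rho)}{\|R_N\rho\|^m}=\lambda+o\Big(\frac1{\log N}\Big),\qquad \lambda\ge\frac{\int K(R\rho_N)^m}{\|R\rho_N\|^m}=\lambda_N+o\Big(\frac1{\log N}\Big).$$

The replacement therefore changes $s_n$ by a factor $1+o(z^{-2})$, which is negligible. □

When the inequality on $\gamma$ in (3.1) is reversed, a single observation can determine the maximal deviation.

THEOREM 2. *Assume* (1.1), (1.2) *and* (2.1). *Let $G$ be continuous, bounded on $(-\infty,0]$ and eventually nondecreasing. Suppose that $P\{G(Z_1)>t\}$ is regularly varying with index $-p<-2$, and choose $a_n$ with $nP\{G(Z_1)>a_n\}\to1$. If $nb_n\ge n^\eta$ and $(nb_n)^\gamma=O(n^{1/p})$ for some $\eta>0$ and $\gamma>1-m\alpha/2$, then*

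$$P\Big\{\sup_{[0,1]}|g_n^\diamond-Eg_n^\diamond|\le\frac{a_n\|K\|_\infty}{nb_n}\,x\Big\}\to\exp(-x^{-p}),\qquad x>0.$$

PROOF. We have $a_n=n^{1/p+o(1)}$. Put $M=n^{(1-\delta)/p}$, with $\delta>0$ so small that eventually $M\ge N^{\gamma'}$ for some $\gamma'>1-m\alpha/2$. We use Proposition 2, (2.11) and the comparison of weights in (3.4), none of which requires (2.2). They show that the truncated errors $G_M(Z_i)$ contribute to $N\sup|g_n^\diamond-Eg_n^\diamond|$ at most

$$O_P\big(Nr_N^{m/2}\log^{m/2}n+MN^\varepsilon\big).$$

This is $o_P(a_n)$ for small $\varepsilon$.

Call $i$ large if $|G(Z_i)|>M$. This has probability $q_n=n^{-1+\delta+o(1)}$. By Nelson's theorem and Hölder's inequality, $i$ and $i+k$ are both large with probability at most $q_n^{2/(1+|r(k)|)}$. Since $r(k)\to0$, we have $\sup_{k\ge1}|r(k)|<1$. Also $N=O(n^{1/(p\gamma)})$, and $p\gamma>1$. For small $\delta$ it follows that

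$$Nq_n\to0,\qquad n\sum_{1\le k\le3N}q_n^{2/(1+|r(k)|)}\to0.$$

With probability tending to 1, the large indices are thus more than $3N$ away from each other and from 1 and $n$. Consequently,

$$N\sup|g_n^\diamond-Eg_n^\diamond|=\{\|K\|_\infty+o(1)\}\max_{i\le n}G(Z_i)+o_P(a_n).$$

Berman's (1964) theorem states that if $r(k)\log k\to0$ and $nP\{Z_1>v_n\}\to t\in(0,\infty)$, then $P\{\max_{i\le n}Z_i\le v_n\}\to e^{-t}$. Hence $P\{\max_{i\le n}G(Z_i)\le a_nx\}\to\exp(-x^{-p})$, as required. □

Functions $G$ as in Theorem 2 exist for every rank $m$ and every $p>2$. Start from $\exp\{(t^+)^2/(2p)\}$, and adjust the Hermite coefficients of orders $0,\dots,m$ by adding a continuous function of compact support. Such errors have all moments of order below $p$. Therefore the bound $1-m\alpha/2$ in (3.1) cannot be increased.

**4. Discussion.** The constants are simple for the two lowest ranks. For $m=1$, $s_n$ is the standard deviation of $N^{-1}\sum K(i/N)Z_i$, $\kappa=1$ and

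$$\theta=\frac1{2\pi}\left[\frac{\iint K'(u)K'(s)|u-s|^{-\alpha}\,du\,ds}{\iint K(u)K(s)|u-s|^{-\alpha}\,du\,ds}\right]^{1/2}.$$

Theorem 1 is then the long-memory counterpart of Stadtmüller's theorem. For $m=2$, $\lambda$ is the largest eigenvalue of the kernel $\sqrt{K(u)K(s)}\,|u-s|^{-\alpha}$, and the nonzero $\mu_j$ are the other nonzero eigenvalues divided by $\lambda$.

The analogy with independent errors, which Csörgő and Mielniczuk (1995a) observed for normal errors, ends at rank 1. For $m\ge2$ the limit is still Gumbel, but a band whose width is of the order of the standard error times $\sqrt{\log(1/b_n)}$ has coverage tending to zero. Lemmas 4 and 5 show why. A peak occurs when one linear functional of the underlying normal sequence reaches the level $\sqrt{2\log(1/b_n)}$, and the estimator responds with the $m$th power of that level. The remaining coordinates affect only the constant $\theta$.

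The larger fluctuations weaken the bias condition. Suppose that $L$ tends to a positive constant. Squared bias and variance are then balanced by $b_n\asymp n^{-m\alpha/(4+m\alpha)}$, as in Hall and Hart (1990). This bandwidth violates (3.3) for $m\le2$ but satisfies it for $m\ge3$, so no undersmoothing is needed from rank 3 on. At this bandwidth (3.1) requires $p>(4+m\alpha)/(4-2m\alpha)$. A finite variance is therefore enough when $m\alpha<4/5$, and $p=5/2$ is enough for all $m\alpha<1$.

The finite-sample scale $s_n$ is what allows an arbitrary $L$. Replacing it by its asymptotic equivalent preserves the limit only if $(\lambda_N-\lambda)\log(1/b_n)\to0$, and this can fail for normal errors. If $m=1$ and $L(t)=c\log t$ for large $t$, then

$$\lambda_N^2=\lambda^2+\frac1{\log N}\iint K(u)K(s)\frac{\log|u-s|}{|u-s|^\alpha}\,du\,ds+o\Big(\frac1{\log N}\Big).$$

The integral is negative when $K$ is supported in $[-1/2,1/2]$, so for $b_n\sim n^{-\delta}$ the replacement shifts the limit by a nonzero constant. For such $L$, the scale $\sigma_n$ in (1.3) should also be read as $s_n$.

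We have not treated the range $m\alpha\ge1$, or the estimation of $|c_m|s_n$ and $\theta$ from the data. By Theorem 1, it would suffice to know $m$, to estimate $\theta$ consistently, and to estimate $|c_m|s_n$ with relative error $o_P(1/\log(1/b_n))$. Condition (2.2) enters only through Lemma 1, so Theorem 1 holds for any other kernel that satisfies (2.1) and the conclusion of that lemma.
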